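# Four-State Global Stabilizers and Universal Sliding-Mode Parallel Controllers for Smooth Nonlinear Systems via Engulfing

Claude

*Autonomous unpublished manuscript*

**Summary.** Existing universality theorems for integral sliding-mode parallel control (ISMPC) assume that the plant is already stabilized by a parallel law $\dot u=g(x,u)$. This paper removes that assumption by studying how much memory state-feedback stabilization needs. Three results are proved for smooth non-affine plants with $n$ states, $m$ inputs and a stabilizable linearization: i) if every compact set of initial states can be stabilized by some dynamic compensator, whose order may grow with the set, then one smooth compensator with **four** states achieves global asymptotic stability; ii) under the same hypothesis, piecewise affine ISMPC with $\max\{1,4-m\}$ virtual inputs achieves semi-global exponential stability, and this number is optimal for $m\ge3$; and iii) if only one compact region is assumed stabilizable, then $n+1$ states suffice, and $n-9$ can be necessary when $n=2^j+4\ge20$. The upper bounds in i) and ii) come from a version of topological engulfing that moves only forward along plant trajectories. The lower bound in iii) uses Mahowald's elements in the stable homotopy groups of spheres.

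## 1 Introduction

Integral sliding-mode control places the closed loop on its sliding surface from the initial time [3]. Gao et al. [2] extended it to non-affine plants through fuzzy models, and Zhang, Gao, Deng and Qiu [1] did so through piecewise affine models. Both designs generate the input by a parallel law, that is, by a differential equation for $u$. Both papers ask whether every stabilizable plant can be handled in this way. The answer in [1] is positive for exponentially stabilizable plants and for certain asymptotically stabilizable ones. However, "stabilizable" is defined there to mean that some law $\dot u=g(x,u)$ already works. The parallel structure itself is therefore not tested.

A parallel law has only $m$ states, whereas a general compensator may have arbitrarily many. For linear plants with full state measurement, extra states are unnecessary. For nonlinear plants, continuous static feedback meets topological obstructions [4,5], and adding an integrator can help [6]. Behind the universality problem thus lies a basic question: *if a plant can be stabilized with some amount of memory, how much does it need?*

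Several results bear on this question. Time-varying feedback suffices for scalar plants [7], for driftless controllable plants [8], and for plants stabilizable by static feedback in the Filippov sense [9]. Closest in spirit to our work is Coron's local theorem [10], which turns continuous families of open-loop controls into time-varying feedback under controllability and Lie rank hypotheses. Discontinuous feedback with sample-and-hold solutions stabilizes every asymptotically controllable plant [11], but it does not yield a continuous closed loop. Recent topological work gives necessary conditions for static or dynamic stabilization [12,13]. To our knowledge, neither a dimension-free upper bound on the order of a stabilizing compensator nor a lower bound growing with the dimension was available.

The contributions are as follows. All plants are smooth.

(i) A semi-globally stabilizable plant can be globally stabilized with at most four states more than a smooth local stabilizer uses. With a stabilizable linearization, four states suffice in total (Theorem 1). No controllability or Lie rank condition is imposed.

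(ii) With $\max\{1,4-m\}$ virtual inputs, ISMPC is semi-globally exponentially stabilizing exactly when the linearization is stabilizable and an open-loop steering condition holds. Without virtual inputs this fails for every $m$ (Theorem 2). For $m\ge3$, the structure in [1] is therefore exactly one state short of universal.

(iii) Stabilizability on all compact sets is essential. On a single region, for plants with stabilizable linearization, the worst-case order grows linearly in $n$. It is $n+O(1)$ for infinitely many $n$ (Theorem 3).

The induction behind (i) and (ii) follows the engulfing method of Stallings [14] and its radial form due to Bing [15]. The new difficulty is that a plant cannot be moved backward, stopped, or displaced into general position. Our device for keeping the intermediate maps immersed resembles the compression theorem [16]. Part (iii) builds on the classical relation between framed immersions and desuspension [17]; see [18] for related work on approximation by embeddings.

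Section 2 formulates the problem. Section 3 presents the results, Section 4 gives an example, and Section 5 concludes. The longer proofs are in the appendices.

**Notations.** Smooth means $C^\infty$, and $|\cdot|$ is the Euclidean norm. For a vector field $X$ and a function $t$, $Xt$ is the derivative of $t$ along $X$. If $\varphi$ is a flow and $\Phi$ a map, then $\varphi^t\circ\Phi$ denotes $a\mapsto\varphi^{t(a)}(\Phi(a))$.

## 2 System Description and Preliminaries

Consider the plant
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

**Assumption 1.** The map $f$ is smooth and $f(0,0)=0$.

A *compensator of order $q$* is a system
$$u=k(x,w),\qquad \dot w=h(x,w),\qquad w\in\mathbb R^q, \tag{2}$$
where $k$ and $h$ are locally Lipschitz and vanish at the origin.

**Definition 1.** The compensator *stabilizes on* a compact set $K$ if the closed-loop origin is asymptotically stable and attracts $K\times\{0\}$. It *globally stabilizes* if the origin is globally asymptotically stable in $\mathbb R^{n+q}$. The plant is *semi-globally stabilizable* if, for each compact $K$, some compensator of some order stabilizes on $K$.

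A smooth initialization $w(0)=w_0(x(0))$ with $w_0(0)=0$ is no more general, since $w-w_0(x)$ can be taken as the controller state.

**Definition 2.** The plant is *continuously steerable* if the following holds for every closed ball $K$ centered at $0$ and every neighborhood $N$ of $0$. There are constant inputs $u_1,\dots,u_L$ and continuous dwell times $t_1,\dots,t_L:K\to[0,\infty)$ such that applying $u_1$ for time $t_1(a)$, then $u_2$ for time $t_2(a)$, and so on, brings each $a\in K$ into $N$. The trajectory from $a=0$ is required to stay at $0$.

We next recall the controller of [1], allowing $\nu\ge0$ *virtual inputs* that do not enter $f$. Let $\bar u\in\mathbb R^{m+\nu}$ collect $u$ and the virtual inputs, and put $\bar x=(x,\bar u)$. Let $\hat f,\hat g$ be continuous piecewise affine maps with finitely many cells on a box $Q$. The sliding variable and the controller are
$$s(t)=S_x\Big[x(t)-x(0)-\int_0^t\hat f(\bar x)\Big]+S_u\Big[\bar u(t)-\int_0^t\hat g(\bar x)\Big], \tag{3}$$
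$$\dot{\bar u}=\hat g(\bar x)-\big(\gamma+\varepsilon_f\|S_x\|\,|\bar x|\big)S_u^{-1}\operatorname{sgn}s,\qquad \bar u(0)=0, \tag{4}$$
where $\gamma>0$ and $S_u$ is nonsingular. On $s\equiv0$, the sliding motion is
$$\dot x=f,\qquad \dot{\bar u}=\hat g-S_u^{-1}S_x(f-\hat f). \tag{5}$$

We say that this ISMPC *succeeds on $K$* if the origin of (5) is locally exponentially stable, and every Filippov solution with $x(0)\in K$ stays in the interior of $Q$, satisfies $s\equiv0$, and tends to zero.

## 3 Stabilization with Bounded Memory

### 3.1 An Engulfing Property

In this subsection the plant is continuously steerable, and a smooth feedback $\kappa$ with $\kappa(0)=0$ makes the origin locally asymptotically stable. By the converse Lyapunov theorem, extension and rescaling, there is a smooth, proper, positive definite $V$ with
$$\nabla V(x)\cdot f(x,\kappa(x))<0\quad\text{for }0<V(x)\le3.$$
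Fix $\mu\ge3$. On $Y=\mathbb R^n\times\mathbb R^\mu$, with points $y=(x,z)$, define a target and a protected set by
$$\mathcal O=\{V(x)<2\},\qquad \mathcal B=\{V(x)\le1,\ z_1\le1\}.$$

A *basic field* is $X(x)=\chi_0(x)f(x,k(x))$, where $k$ is any smooth feedback and $\chi_0\ge0$ is smooth with compact support. We also regard $X$ as the field $(X,0)$ on $Y$. A *horizontal move* is the time-one map of $dy/d\lambda=\chi(y,\lambda)X$ with $\chi\ge0$. A *vertical move* is the time-one map of $dy/d\lambda=(0,v(y,\lambda))$. In both cases $\chi$ or $v$ is smooth, with compact support away from $\mathcal B$.

Call a compact set *engulfable* if a finite composition of moves carries it into $\mathcal O$. Since $\mathcal O$ is open, an engulfable set has an engulfable compact neighborhood.

**Proposition 1.** *Under the hypotheses of this subsection, every compact subset of $Y$ is engulfable.*

*Proof.* See Appendix B. ∎

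**Remark 1.** An open-loop family fails to define a feedback when two trajectories meet and require different inputs. Separating all of them can take about $n$ extra coordinates. We instead allow collisions. Three coordinates make the colliding paths form a set of smaller dimension than the set being steered. That set is engulfed first, by induction, and the collisions then do no harm.

By running its moves on disjoint intervals, any composition of moves becomes the time-one map of a *schedule*
$$\frac{dy}{d\lambda}=\big(\chi(y,\lambda)f(x,k(x,\lambda)),\ v(y,\lambda)\big). \tag{6}$$
Here $\chi\ge0$ and $v$ are smooth and compactly supported in $(Y\setminus\mathcal B)\times(0,1)$. Between the intervals, we scale one feedback down to zero and the next one up from zero. We can therefore assume that $k=0$ for $\lambda\le0$, that $k=\kappa$ for $\lambda\ge1$, and that all values $k(0,\lambda)$ lie on finitely many rays from the origin.

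### 3.2 A Four-State Compensator

**Theorem 1.** *Suppose that the origin of (1) is locally asymptotically stabilized by a smooth compensator of order $q_0\ge0$. Then the following are equivalent:*

*(a) the plant is semi-globally stabilizable;*

*(b) the plant is continuously steerable;*

*(c) the plant is globally stabilized by a smooth compensator of order $q_0+4$.*

*If the linearization at the origin is stabilizable, one can take $q_0=0$ and obtain local exponential stability in (c).*

**Remark 2.** Three of the added states are the coordinates $z$. The fourth is a clock. A plant with drift cannot stop where $\chi=0$ in (6), but the clock can run fast there, which has nearly the same effect.

*Proof.* Clearly (c) implies (a).

*Step 1: (a) implies (b).* Given $K$ and $N$, a compensator stabilizing on $K$ produces a continuous family of inputs $u^*(a,t)$, with $u^*(0,\cdot)=0$, that brings $K$ into the interior of $N$ at a common time $T$. Take a finite partition of unity $\{\rho_l\}$ on the range of $u^*$, subordinate to balls of radius $\delta$ with centers $u_l$, such that $u_0=0$ and $\rho_0(0)=1$. Divide $[0,T]$ into intervals of length $\delta$. On the interval starting at $t$, apply each $u_l$ in turn for time $\delta\rho_l(u^*(a,t))$. These inputs converge uniformly to $u^*$ as $\delta\to0$, which gives (b).

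*Step 2: reduction to $q_0=0$.* Assume (b). Append $q_0$ integrators with free inputs to the plant. The enlarged plant has a smooth static local stabilizer. It is also continuously steerable: with $u=0$, large constant inputs bring the integrators to zero while $x$ barely moves, and then $x$ is steered. So we may assume $q_0=0$ and use Proposition 1 with $\mu=3$.

*Step 3: an infinite schedule.* Put $W(y)=V(x)+|z|^2$, so that $\{W\le1\}\subset\mathcal B$. We define radii $R_j$, starting with $R_1=1$, and a stage on each clock interval $\sigma\in[j,j+1]$.

In the first half of stage $j$, run a schedule carrying $\{|y|\le R_j\}$ into $\mathcal O$. Using a cutoff equal to one on the support of $\chi$, replace its feedback by $\kappa$ on $\mathcal B$ and near the ends of the interval. This does not change (6).

In the second half, run the field $(f(x,\kappa(x)),-z)$ multiplied by two factors. One is a nonnegative compactly supported cutoff equal to one on $\{V\le2,\ |z|\le r_j\}$, with $r_j\ge1$ large. The other is a nonnegative bump function of $\sigma$. Take its integral at least one, and so large that the whole stage carries $\{|y|\le R_j\}$ into $\{W<1/4\}$. Finally, choose $R_{j+1}\ge R_j+2$ so that the stage is supported in $\{|y|\le R_{j+1}-2\}$.

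For $\sigma\le1$, set $\chi=0$, $v=0$ and $k=\kappa$. We obtain smooth functions $\chi\ge0$, $k$ and $v$ of $(y,\sigma)$. On $\{W\le1\}$ they satisfy
$$k=\kappa(x),\qquad \chi=\chi(\sigma),\qquad v=-\chi z,\qquad \int_j^{j+1}\chi\,d\sigma\ge1. \tag{7}$$

*Step 4: removal of the stops.* Let $\varepsilon=\varepsilon_0(\sigma)/(1+|f(x,k)|^2)$, with $\varepsilon_0$ smooth and $0<\varepsilon_0\le1$. Consider
$$dy/d\sigma=\big((\chi+\varepsilon)f(x,k),\ v\big). \tag{8}$$
Choose $\varepsilon_0$ so small on each $[j,j+1]$ that (8) still carries $\{|y|\le R_j\}$ into $\{W<1/4\}$. Off the support of the stage, $|dy/d\sigma|\le1$. Hence all solutions are forward complete, and
$$|y(j+1)|-R_{j+1}\le\max\{|y(j)|-R_j,\,0\}-1.$$
Every solution, whatever its initial $\sigma$, therefore satisfies $|y(j)|\le R_j$ for some $j$ and then enters $\{W<1/4\}$.

*Step 5: the compensator.* Let $b=b(W)$ be smooth and nonincreasing, equal to one for $W\le1/4$, positive for $W<1/2$, and zero otherwise. Set
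$$u=k(x,z,\sigma),\qquad(\dot z,\dot\sigma)=(1-b)\frac{(v,1)}{\chi+\varepsilon}-b\,(z,\sigma). \tag{9}$$
While $W\ge1/2$, the closed loop is (8) with $dt=(\chi+\varepsilon)d\sigma$. So every solution enters $\{W<1/2\}$ in finite time. There (7) gives
$$\dot W\le\nabla V\cdot f(x,\kappa(x))-2b|z|^2.$$
Thus $W$ does not increase, and $b$ stays bounded away from zero.

The clock cannot escape in finite time. Indeed, $\dot\sigma\ge-|\sigma|$, and for $\sigma\ge0$ we have $\frac d{dt}\int_0^\sigma\chi\le1$, while this integral diverges as $\sigma\to\infty$ by (7). Consequently $y\to0$. Eventually $b=1$, and then $\sigma\to0$.

Near the origin the closed loop is $\dot x=f(x,\kappa(x))$, $\dot z=-z$, $\dot\sigma=-\sigma$. This proves stability. It also proves exponential stability when $\kappa$ is a linear feedback stabilizing the linearization. ∎

### 3.3 Universality of Sliding-Mode Parallel Control

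**Theorem 2.** *Let $\nu=\max\{1,4-m\}$, and fix $\gamma>0$, $S_x$ and a nonsingular $S_u$. If (1) has a stabilizable linearization and is continuously steerable, then for every compact $K$ some ISMPC (3)–(4) with $\nu$ virtual inputs succeeds on $K$.*

*Both conditions are necessary for this conclusion, whatever the number of virtual inputs. For every $m$, there is a polynomial plant satisfying both conditions for which the conclusion fails with $\nu=0$.*

*Proof.* The last assertion is proved in Section 4.

*Step 1: storing $z$ in the input.* If $m<3$, add $3-m$ virtual inputs. It then suffices to treat $m\ge3$ with one virtual input. Let $\kappa$ be a linear feedback stabilizing the linearization. Take $\mu=m$ and a schedule (6) carrying $K\times\{0\}$ into $\mathcal O$.

Write $u=(u_1,u')$ and $z=(z_1,z')$. After rotating the input coordinates, the finitely many rays containing the points $-k(0,\lambda)$ lie in $\{u_1\le C|u'|\}$ for some $C>0$. Define the diffeomorphism
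$$\Psi(z)=\delta\,(z_1+C^2|z'|^2,\ z').$$
If $\Psi(z)=-k(0,\lambda)$, then $z_1\le C|z'|-C^2|z'|^2\le1/4$. For a constant $\varepsilon>0$, consider
$$u=k(x,\lambda)+\Psi(z),\qquad\dot z=\frac{v-\rho_1(\lambda)z}{\chi+\varepsilon},\qquad\dot\lambda=\frac{\rho_2(\lambda)}{\chi+\varepsilon}. \tag{10}$$
The smooth function $\rho_1\ge0$ vanishes for $\lambda\le1$ and equals one near $2$. The smooth function $\rho_2$ equals one for $\lambda\le1$, is positive for $\lambda<2$, and equals $2-\lambda$ near $2$. The equilibrium $(x,z,\lambda)=(0,0,2)$ has a block triangular Hurwitz linearization.

Initialize by $u(0)=0$ and $\lambda(0)=2\theta(x(0))$, where $0\le\theta\le1$ is a smooth bump function with $\theta(0)=1$. There are two cases.

If $\theta(x(0))=0$, then $z(0)=0$. As a function of $\lambda\in[0,1]$, the solution converges to that of (6) as $\delta,\varepsilon\to0$, uniformly on $K$. Fix $\delta$ so that $V(x)<2$ at $\lambda=1$ for all small $\varepsilon$.

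Now choose the support of $\theta$ so small that $\theta(x(0))>0$ implies $V(x(0))<1/2$ and $z_1(0)<1$. Such a solution starts in $\mathcal B$, where $\chi=v=0$. While $\lambda<1$, the variable $z$ is constant and $x$ moves by $O(\varepsilon)$.

In both cases, at the first time when $\lambda\ge1$ we have $V(x)<2$, and $z$ is bounded independently of $\varepsilon$. From then on $u=\kappa(x)+\Psi(z)$, $(z,\lambda)\to(0,2)$, and $\int|\Psi(z)|\,dt=O(\varepsilon)$. For small $\varepsilon$ it follows that $V$ stays below $3$ and that $x\to0$.

The map $(x,z,\lambda)\mapsto\bar x=(x,u,\lambda-2\theta(x))$ is a global diffeomorphism. In these coordinates, (10) is a smooth parallel law $\dot{\bar u}=g(\bar x)$ with one virtual input. Its origin is locally exponentially stable and attracts $K\times\{0\}$.

*Step 2: piecewise affine approximation.* This step follows the perturbation argument of [1]. Choose a box $Q$ whose interior contains the closure of all these trajectories. Interpolate $f$ and $g$ on the standard triangulation of a fine cubical grid having $0$ as a vertex. The interpolation errors vanish at $0$, and their Lipschitz constants tend to zero with the mesh. Thus
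$$|f-\hat f|+|g-\hat g|\le\varepsilon_f|\bar x|\quad\text{on }Q,$$
with $\varepsilon_f$ arbitrarily small. Equations (3)–(4) give $s^T\dot s\le-\gamma|s|$, so $s\equiv0$ while $\bar x\in Q$.

The sliding motion (5) differs from the smooth closed loop by $O(\varepsilon_f|\bar x|)$. For small $\varepsilon_f$, a local quadratic Lyapunov function still decays exponentially on a fixed ellipsoid. The smooth trajectories reach the interior of that ellipsoid by a common time. By continuous dependence, the trajectories of (5) do so too, without reaching $\partial Q$.

*Step 3: necessity.* The sliding motion is the closed loop of a Lipschitz compensator, so Step 1 of Theorem 1 gives steerability. Let $(A,B)$ be the linearization, and suppose $p^*A=\alpha p^*$ and $p^*B=0$ with $\operatorname{Re}\alpha\ge0$. Along (5), $\frac d{dt}(e^{-\alpha t}p^*x)=O(|\bar x|^2)$. Integration and exponential stability give $p^*x(0)=O(|x(0)|^2)$ for all small $x(0)$. Hence $p=0$, and $(A,B)$ is stabilizable. ∎

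### 3.4 Stabilization on a Single Region

The engulfing argument steers states far outside the given set of initial conditions. The next result shows that some such global hypothesis is unavoidable.

**Theorem 3.** *(i) Suppose that (1) has a stabilizable linearization and that some compensator stabilizes on a compact set $K\ni0$. Then a smooth compensator of order $n+1$ stabilizes on $K$.*

*(ii) Let $j\ge4$ and $n\ge2^j+4$. There are a smooth single-input plant with $n$ states and Hurwitz linearization, and a compact convex neighborhood $K$ of the origin, such that the plant can be stabilized on $K$, but only by compensators of order at least $2^j-5$.*

*Proof.* See Appendix C. ∎

**Remark 3.** The worst-case order on one region exceeds $n/2-7$ for all $n\ge20$. It lies between $n-9$ and $n+1$ when $n=2^j+4\ge20$. Since (5) has order $m+\nu$, no fixed number of virtual inputs makes (3)–(4) universal for plants that are stabilizable on just one region.

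## 4 An Example

Take $m$ independent copies of
$$\dot x_1=u,\qquad\dot x_2=c(x)+u^3,\qquad c(x)=x_1^2+x_2^2-2x_1. \tag{11}$$
The linearization is controllable.

Given a ball $K$, choose $M>1$ with $|c|<M(M-1)$ on $K$ for each copy. The velocities of (11) for $u\in\{\pm1,\pm M\}$ are then the vertices of a parallelogram with $0$ in its interior. Hence, on $K$,
$$-|x|^2x=\sum_l\alpha_l(x)f(x,u_l),\qquad u_l\in\{\pm1,\pm M\}^m,$$
with smooth $\alpha_l\ge0$ vanishing at $0$. Let $x^*(a,t)$ solve $\dot x=-|x|^2x$ from $a$. In round $i$, apply each $u_l$ for time $\delta\alpha_l(x^*(a,i\delta))$. This Euler scheme converges uniformly on bounded intervals as $\delta\to0$, so the plant is continuously steerable. Theorems 1 and 2 therefore apply.

Suppose that a locally Lipschitz law $\dot u=g(x,u)$ makes the origin asymptotically stable. The zero set of $f$ is $\mathbb T\times\{0\}$, where $\mathbb T$ is a product of $m$ circles, and $f$ is a submersion at the origin. An asymptotically stable equilibrium has index $\pm1$ [19]. So $g(\cdot,0):\mathbb T\to\mathbb R^m$ has local degree $\pm1$ at the origin.

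A map from a closed oriented $m$-manifold to $\mathbb R^m$ has total degree zero. Thus $g(\cdot,0)$ has another zero on $\mathbb T$, which is a second closed-loop equilibrium with $u=0$. Applying this to (5) shows that no ISMPC with $\nu=0$ succeeds on a set containing $\mathbb T$. This completes the proof of Theorem 2.

## 5 Conclusions

For smooth, semi-globally stabilizable plants with stabilizable linearization, four controller states suffice for global stabilization. With at least three inputs, one virtual input is necessary and sufficient to make ISMPC universal for this class. If only one region can be stabilized, the required memory can be nearly as large as the plant dimension.

These are existence results. They do not bound the gains or the number of cells, and they do not assert feasibility of the matrix inequalities in [1]. It remains open whether the constant four can be lowered, and whether one virtual input suffices when $m\le2$.

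## Appendix A. Useful Lemmas

We work under the hypotheses of Section 3.1. Throughout, $X$ is a basic field with flow $\varphi$, and $\pi(x,z)=x$.

**Lemma 1.** *For every compact $K\subset\mathbb R^n$ and $0<r<2$, there are basic fields $X_1,\dots,X_L$ with flows $\varphi_i$, and continuous functions $t_i:K\to[0,\infty)$ vanishing where $V\le r$, such that $\varphi_L^{t_L(a)}\cdots\varphi_1^{t_1(a)}(a)\in\{V<2\}$ for all $a\in K$.*

*Proof.* Enlarge $K$ to a ball containing $\{V\le3\}$, and apply Definition 2 with $N=\{V<2\}$. Cut off the fields outside a ball containing all the trajectories. Let $E(a,\theta)$ be the endpoint when all dwell times are multiplied by $\theta\in[0,1]$. Since $E(0,\theta)=0$, we have $V(E(a,\theta))<2$ for all $\theta$ and all $a$ in some neighborhood $N_0$ of $0$.

Let $\varphi_0$ be the flow of $\chi_0f(x,\kappa(x))$, where $\chi_0=1$ on $\{V\le2\}$ and $\chi_0$ is supported in $\{V<3\}$. Choose $T$ with $\varphi_0^T(\{V\le2\})\subset N_0$, and choose $r<r'<2$. Let $\theta_1$ rise continuously from $0$ to $1$ as $V$ goes from $r$ to $r'$. Let $\theta_2$ do so as $V$ goes from $r'$ to $2$. Use
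$$a\mapsto E\big(\varphi_0^{T\theta_1(a)}(a),\ \theta_2(a)\big).$$
If $V(a)\le r'$, only $\varphi_0$ acts. If $r'\le V(a)\le2$, the first argument lies in $N_0$. If $V(a)\ge2$, then $\theta_2=1$. In each case the endpoint has $V<2$. ∎

Let $\Phi:Y\to\mathbb R^n$ be smooth and $p\le n$. A compact set $P\subset Y$ is *$p$-thin for $\Phi$* if it is covered by countably many submanifolds of dimension at most $p$ on which $\Phi$ is an immersion. We call these *sheets*. We omit "for $\Phi$" when $\Phi=\pi$. Only the empty set is $(-1)$-thin.

Below, "polynomial" means a polynomial on $Y$ of degree at most $2n+3$. Such polynomials realize arbitrary $(n+1)$-jets at any two distinct points.

**Lemma 2.** *Let $Z$ be a nowhere vanishing vector field on a $d$-manifold, and let $F_c$ be smooth functions depending affinely on a finite-dimensional parameter $c$. Suppose that $c\mapsto(F_c,ZF_c,\dots,Z^dF_c)$ is onto $\mathbb R^{d+1}$ at every point. Then, for almost every $c$, the zeros of $F_c$ are covered by finitely many hypersurfaces transverse to $Z$.*

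*Proof.* By parametric transversality, for almost every $c$ these $d+1$ functions have no common zero. Use the hypersurfaces $\{Z^iF_c=0,\ Z^{i+1}F_c\ne0\}$ for $0\le i<d$. ∎

Say that $X$ is *tangent* to a sheet $S$ at $a$ if $X(\Phi(a))\in d\Phi(T_aS)$. If $\dim S>0$, then near any point with $X\circ\Phi\ne0$ there is a nonvanishing field $Z$ on $S$ with $d\Phi(Z)=X$ wherever $X$ is tangent. Near a tangency, use the orthogonal projection of $X$ onto $d\Phi(TS)$. Elsewhere, any nonvanishing field works. Call such a $Z$ *adapted*. The field $X$ is nowhere tangent to a hypersurface transverse to an adapted $Z$.

**Lemma 3.** *Let $P$ be $p$-thin for $\Phi$, and let $\tau\ge0$ be smooth. For almost every polynomial $\psi$, the set $P$ is $p$-thin for $\Phi'=\varphi^t\circ\Phi$, where $t=\tau(1+\psi)$.*

*Proof.* We have $d\Phi'(\xi)=d\varphi^t\big(d\Phi(\xi)+dt(\xi)X\big)$. On a sheet, this fails to be injective only where $X=d\Phi(\xi)\ne0$ for a tangent vector $\xi$ with $dt(\xi)=-1$. At zeros of $\tau$ we have $dt=0$. So the failures lie in $\{\tau>0\}$, and locally among the zeros of $1+Zt$ with $Z$ adapted. Lemma 2 covers them by countably many hypersurfaces to which $X$ is nowhere tangent. The map $\Phi'$ is an immersion on these hypersurfaces and on the open remainder of the sheet. ∎

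Horizontal moves are exactly the maps $y\mapsto\varphi^{\tau(y)}(y)$ with $\tau\ge0$ smooth, compactly supported off $\mathcal B$, and $X\tau>-1$. Indeed, the flow time solves $\partial_\lambda\tau=\chi(\varphi^\tau y,\lambda)$, so $1+X\tau$ solves a homogeneous linear equation and stays positive. Conversely, the maps $\varphi^{\lambda\tau}$ are local diffeomorphisms equal to the identity off a compact set. They therefore form an isotopy, which is generated by a nonnegative multiple of $X$.

Vertical moves preserve thinness. Perturbing the horizontal moves one at a time by Lemma 3, we obtain:

(∗) *If $A$ is engulfable and $P$ is $p$-thin, some composition of moves carries $A$ into $\mathcal O$ and $P$ onto a $p$-thin set.*

For a triple of polynomials $\psi$, put $\zeta_\psi=z+(\psi_1,\psi_2,\psi_3,0,\dots,0)$. A property holds for *generic* $\psi$ if it holds when $\psi_1,\psi_2,\psi_3$ are chosen successively outside null sets. Finitely many such properties hold simultaneously on a dense set.

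**Lemma 4.** *Let $P$ be $p$-thin for $\Phi$, and let $\Phi$ be a submersion near $P$. Consider the points $a\in P$ with $X(\Phi(a))\ne0$ for which*
$$\Phi(b)=\varphi^s(\Phi(a)),\qquad\zeta_\psi(b)=\zeta_\psi(a)$$
*for some $b\in P\setminus\{a\}$ and $s\in\mathbb R$. For generic $\psi$, these points are covered by countably many sheets of dimension at most $p-2$ to which $X$ is nowhere tangent.*

*Proof.* Each sheet lies locally in the image of a smooth local section $\beta$ of $\Phi$, so countably many such images cover $P$. Fix a sheet $S$ and a section $\beta$. Work on the open set of $(a,s)\in S\times\mathbb R$ where $X(\Phi(a))\ne0$ and where $b(a,s)=\beta(\varphi^s\Phi(a))$ is defined and differs from $a$. Let $F_i$ be the $i$th component of $\zeta_\psi(a)-\zeta_\psi(b(a,s))$.

Since $\partial_sb\ne0$, Lemma 2 applies to $F_1$ with $Z=\partial_s$. For almost every $\psi_1$, the zeros of $F_1$ lie on countably many local graphs $s=s(a)$.

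On each graph, $F_2$ is a function of $a$. Its jet at a point can be prescribed by varying the jet of $\psi_2$ at $a$ while fixing the jet at $b$. For almost every $\psi_2$, Lemma 2 with adapted fields covers its zeros by countably many hypersurfaces of $S$ to which $X$ is nowhere tangent. If $\dim S=0$, there are generically no zeros.

Finally, for almost every $\psi_3$, zero is a regular value of $F_3$ on each of these hypersurfaces. This lowers the dimension once more. ∎

**Lemma 5.** *Let $P$ be compact, and let $Z$ be a nonvanishing field on an open set $\Omega$. Suppose that $P\cap\Omega$ contains no orbit arc of $Z$. Then every continuous $t^0\ge0$ on $P$ with compact support in $P\cap\Omega$ is a uniform limit on $P$ of functions $\tau\in C_c^\infty(\Omega)$ with $\tau\ge0$ and $Z\tau=0$ on $P$.*

*Proof.* The functions $\tau\in C_c^\infty(\Omega)$ with $Z\tau=0$ on $P$ form an algebra. Around $a\in P\cap\Omega$, take coordinates $(\xi,s)$ with $Z=\partial_s$ and $a=(0,0)$. There are arbitrarily small $s_-<0<s_+$ with $(0,s_\pm)\notin P$. For small $\delta$, the set $P$ misses the two boxes $|\xi|\le\delta$, $|s-s_\pm|\le\delta$.

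Let $\rho_1(\xi)$ be a bump function supported in $|\xi|<\delta$. Let $\rho_2(s)$ be a bump function that varies only where $|s-s_\pm|<\delta$. Normalize both to be one at $0$. Then $\rho_1\rho_2$ lies in the algebra, equals one at $a$, and has arbitrarily small support. By the Stone–Weierstrass theorem, the algebra is dense in $C_0(P\cap\Omega)$. Approximate $\sqrt{t^0}$ and square. ∎

**Lemma 6.** *Let $e:Y\to Y$ be a local diffeomorphism near a compact set $P$. Let $t\ge0$ be smooth with $(e^*X)t>-1$ on $P$, and put $e_\lambda=\varphi^{\lambda t}\circ e$. Call $\{e_\lambda(a):0\le\lambda\le1\}$ the track of $a$. Let $C$ consist of those $a\in P$ with $e_\lambda(a)=e_\lambda(b)$ for some $b\in P\setminus\{a\}$ and $\lambda\in[0,1]$.*

*Then each $e_\lambda$ is a local diffeomorphism near $P$, and $C$ is compact. Suppose that an open set $O$ contains $e_1(P)$ and all tracks of $C$, and that an open set $G\subset Y\setminus\mathcal B$ contains all nonconstant tracks. Then a horizontal move supported in $G$ carries $e(P)$ into $O$.*

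*Proof.* We have $de_\lambda(\xi)=d\varphi^{\lambda t}\,de\big(\xi+\lambda\,dt(\xi)\,e^*X\big)$. This is invertible because $1+\lambda(e^*X)t>0$. By compactness, the distance between colliding points is bounded below, so $C$ is compact.

Let $P_1$ be the compact set of points of $P$ whose tracks are not contained in $O$. These tracks are nonconstant, and $P_1\cap C=\emptyset$. Hence $P_1$ has a neighborhood $N$, with tracks in $G$, such that
$$e_\lambda(a)=e_\lambda(b),\quad a\in N,\ b\in N\cup P\quad\Longrightarrow\quad a=b.$$
Otherwise, shrinking $N$ and using uniform local injectivity would give a point of $P_1\cap C$.

Choose $\rho\in C_c^\infty(N)$ with $0\le\rho\le1$ and $\rho=1$ on $P_1$. Define $\chi(e_\lambda(a),\lambda)=\rho(a)t(a)$ for $a\in N$, and $\chi=0$ elsewhere. Under $\chi X$, the point $e(a)$ with $a\in P$ moves as $\varphi^{s(\lambda)}e(a)$, where $s'=\chi(\varphi^se(a),\lambda)$ and $s(0)=0$.

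The function $\lambda t(a)$ is a supersolution of this scalar equation, and a solution if $a\in P_1$. So every point ends on its own track, and each $a\in P_1$ ends at $e_1(a)$. All these endpoints lie in $O$. ∎

## Appendix B. Proof of Proposition 1

We prove by induction on $p\le n$:

$(\mathrm E_p)$ *If $A$ is engulfable and $P$ is $p$-thin, then $A\cup P$ is engulfable.*

The case $p=-1$ is trivial. Assume $(\mathrm E_{p-1})$.

*Step 1: separation in height.* By (∗), we may suppose $A\subset\mathcal O$. Choose $1<r_0<r<2$ with $V\le r_0$ on $A$. Add $P\cap\{V\le r_0\}$ to $A$, and replace $P$ by $P\cap\{V\ge r_0\}$. Choose $R>1$ with $z_1<R-1$ on $A$. After a vertical move supported in $\{V>r_0\}$, we have
$$P\cap\{V\ge r\}\subset\Omega:=\{z_1>R+1\}.$$
Apply Lemma 1 to $\pi(P)$. It gives basic fields $X_i$ and continuous dwell times $t_i^0$ on $P$, compactly supported in $P\cap\Omega$.

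The set $P$ misses $\mathcal B$. So, for $\psi$ in a small open neighborhood $\mathcal U_0$ of zero, the map $(\pi,\zeta_\psi)$ agrees near $P$ with a vertical move that displaces every point by less than one.

*Step 2: a regular steering family.* Starting from $\Phi_0=\pi$, we construct nonnegative $t_i\in C_c^\infty(\Omega)$ and nested nonempty open sets $\mathcal U_i\subset\mathcal U_0$. Write
$$\Phi_i=\varphi_i^{t_i}\circ\Phi_{i-1},\qquad e_i=(\Phi_i,\zeta_\psi).$$
We require $P$ to be $p$-thin for $\Phi_i$, and
$$(e_{i-1}^*X_i)\,t_i>-1\ \text{ on }P\quad\text{for all }\psi\in\mathcal U_i. \tag{12}$$
By Lemma 6, each $e_i$ is then a local diffeomorphism near $P$. In particular, $\Phi_i$ is a submersion there.

Suppose that step $i-1$ is complete. Choose $\psi\in\mathcal U_{i-1}$ generic for Lemma 4 applied to $\Phi_{i-1}$ and $X_i$, and put $Z=e_{i-1}^*X_i$. Then $P$ contains no nonconstant orbit arc of $Z$. Indeed, every point of such an arc would satisfy the condition of Lemma 4. But the arc meets each of the countably many resulting sheets in a discrete set.

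Taper $t_i^0$ to zero near the zeros of $X_i\circ\Phi_{i-1}$. This changes $\varphi_i^{t_i^0}\circ\Phi_{i-1}$ arbitrarily little, because a point where $X_i$ is small barely moves in bounded time. Lemma 5, applied on the part of $\Omega$ where $Z$ is defined and nonzero, gives an approximation $\tau$ with $Z\tau=0$ on $P$. A small perturbation of $\tau$ from Lemma 3 gives $t_i$, with the required thinness and with $Zt_i>-1$ on $P$. This inequality is open in $\psi$, which defines $\mathcal U_i$.

Taking all approximations close enough ensures that $V<2$ on $\Phi_L(P)$. Now fix $\psi\in\mathcal U_L$ generic for all $L$ applications of Lemma 4. The corresponding vertical move carries $P$ to $e_0(P)$, and $A$ to a set $A'\subset\mathcal O\cap\{z_1<R\}$.

*Step 3: backward induction.* We show that $A'\cup e_i(P)$ is engulfable for $i=L,\dots,0$. For $i=L$, it lies in $\mathcal O$.

Suppose the claim holds for $i$, and let $A''$ be an engulfable compact neighborhood of $A'\cup e_i(P)$. Let $C$ be the collision set of Lemma 6 for $e_{i-1}$, $X_i$ and $t_i$. Let $P'$ be the union of its tracks, with the interior of $A''$ removed. Then $P'$ is compact, and it lies on nonconstant tracks.

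By Lemma 4, $P'$ is covered by the images of countably many maps
$$(a,s)\mapsto\big(\varphi_i^s\Phi_{i-1}(a),\ \zeta_\psi(a)\big),\qquad a\in S,\quad\dim S\le p-2.$$
Their first components are immersions, because $X_i$ is nowhere tangent to $S$. Thus $P'$ is $(p-1)$-thin. By $(\mathrm E_{p-1})$, a composition of moves $g$ carries $A''\cup P'$ into $\mathcal O$.

Apply Lemma 6 with $O=g^{-1}(\mathcal O)$ and $G=\{z_1>R\}$. The resulting move fixes $A'$ and carries $e_{i-1}(P)$ into $O$. Following it by $g$ proves the claim for $i-1$. This establishes $(\mathrm E_p)$.

*Step 4: arbitrary compact sets.* It suffices to treat $K\times\{|z|\le\rho\}$. Put $A=\{V\le3/2,\ |z|\le\rho\}$. The set $K\times\{0\}$ is $n$-thin, so $A\cup(K\times\{0\})$ has an engulfable neighborhood. A vertical move that contracts $z$ strongly over $K\cap\{V\ge3/2\}$, and nowhere increases $|z|$, carries $K\times\{|z|\le\rho\}$ into that neighborhood. ∎

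## Appendix C. Proof of Theorem 3

### C.1 The Upper Bound

Take $\kappa$ and $V$ as in Section 3.1. The given compensator yields inputs $u^*(a,t)$, with $u^*(0,\cdot)=0$, that bring $K$ into $\{V<1\}$ at a common time $T$. By approximation, we may assume that $u^*$ is smooth on $\mathbb R^n\times\mathbb R$.

Use controller states $(a,\sigma)\in\mathbb R^{n+1}$. Let $\dot\sigma$ be a smooth function of $\sigma$ with the opposite sign, equal to $-1$ for $\sigma\ge1$ and to $-\sigma$ near $0$. Let $\dot a=-\rho(\sigma)a$, where $\rho>0$ for $\sigma<1$ and $\rho=0$ otherwise. Apply $u^*(a,T+1-\sigma)$ for $\sigma\ge1+\delta$ and $\kappa(x)$ for $\sigma\le1$, with a smooth convex interpolation in between.

Initialize by $a=x(0)$ and $\sigma=(T+1)\theta(x(0))$. Here $0\le\theta\le1$ is smooth, $\theta(0)=0$, and $\theta=1$ outside a small ball. For small $\delta$, the solutions with $\theta=1$ satisfy $V<2$ when $\sigma=1$. If $x(0)=0$, then $x\equiv0$ for every initial $\sigma$. So, if the ball is small enough, the remaining solutions also satisfy $V<2$ at the first time when $\sigma\le1$. All solutions therefore converge, which proves (i).

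### C.2 A Map That Cannot Be Approximated by Embeddings

Put $\ell=2^j$ with $j\ge4$. We use three published facts.

(F1) The stable stem $\pi_\ell^s$ contains an element $\eta_j$ detected by $h_1h_j$ in the mod $2$ Adams spectral sequence [20].

(F2) The unstable Adams spectral sequence of $S^c$ has $E_1$-term $\Lambda(c)$, spanned by the admissible monomials of the lambda algebra $\Lambda$ whose first index is less than $c$. Stabilization induces the inclusion $\Lambda(c)\subset\Lambda$ [21, Section 3.3].

(F3) Since $4\mid\ell$, every element of $\pi_\ell^s$ is represented by a stably framed homotopy sphere $\Sigma$ [22], which is homeomorphic to $S^\ell$ [23]. The stable framing comes from a trivialization of $T\Sigma\oplus\mathbb R$, and hence from an immersion $\iota:\Sigma\times\mathbb R\to\mathbb R^{\ell+1}$ [24].

**Lemma 7.** *There are a continuous map $F:S^\ell\to\mathbb R^{\ell+1}$ and $\delta>0$ such that no continuous map $E=(E_1,E_2):S^\ell\to\mathbb R^{\ell+1}\times\mathbb R^{\ell-4}$ with $|E_1-F|<\delta$ is injective.*

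*Proof.* Put $c=\ell-3$. We first check the known fact that $\eta_j$ does not come from $\pi_{\ell+c}(S^c)$. A preimage would have filtration at least two, since $\lambda_\ell\notin\Lambda(c)$. By (F1) and (F2), some cycle in $\Lambda(c)$ would then be homologous in $\Lambda$ to $\lambda_{\ell-1}\lambda_1$. The only nonzero boundary in this bidegree is
$$d\lambda_{\ell+1}=\sum_{i\ge1}\binom{\ell+1-i}{i}\lambda_{\ell+1-i}\lambda_{i-1}=\lambda_{\ell-1}\lambda_1+\lambda_{\ell-3}\lambda_3+\cdots,$$
where the omitted terms have smaller first index. Both possible representatives contain a monomial with first index at least $c$, a contradiction.

Represent $\eta_j$ as in (F3), and set $F=\iota(\cdot,0)$. Suppose that an injective $E$ exists. For small $\delta$, it factors as $(\iota\times\mathrm{id})\circ\tilde E$, where $\tilde E:\Sigma\to\Sigma\times\mathbb R^c$ is injective and homotopic to the zero section. Choose $M=\Sigma\times D^c$ containing $C=\tilde E(\Sigma)$ in its interior. The local diffeomorphism $\iota\times\mathrm{id}$ is injective on the compact set $C$, and hence on a neighborhood $N$ of $C$.

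The inclusion $C\subset M$ is a homotopy equivalence. Alexander–Lefschetz duality therefore gives $H_*(M\setminus C,\partial M)=0$. By obstruction theory, the projection $\partial M\to S^{c-1}$ extends over $M\setminus C$. Multiply this extension by the distance to $C$, and approximate the result by a smooth map with regular value $0$ and all zeros in $N$.

The zero set is a framed submanifold of $N$, framed cobordant in $M$ to $\Sigma\times\{0\}$. Its image under $\iota\times\mathrm{id}$ is an *embedded* framed submanifold of $\mathbb R^{\ell+c}$ with stable class $\eta_j$. By the Pontryagin–Thom construction, $\eta_j$ comes from $\pi_{\ell+c}(S^c)$, a contradiction. ∎

### C.3 A Rigid Family of Paths

Let $D=[-1,1]^{\ell+1}$ and $d=\ell+3$, and identify $\partial D$ with $S^\ell$. Choose a linear map $G_0:\mathbb R^{\ell+1}\to\mathbb R^d$ any $\ell+1$ of whose coordinates are independent. On a fine triangulation of $D$ with vertex $0$, choose a simplexwise affine map $G:D\to\mathbb R^d$ with $G(0)=0$ and $|G-(F,0,0)|<\delta/2$ on $\partial D$.

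Let $G_i$ take its first $i$ coordinates from $G$ and the rest from $G_0$. Let $\beta_i:D\to\mathbb R^{\ell+2}$ be $G_i$ with coordinate $i$ deleted. The map $\beta_1$ is linear and injective.

For $i\ge2$, take the vertices of a top-dimensional simplex and one further vertex $v$, and form the square matrix whose rows are the values of $(1,\beta_i)$ at these vertices. The constant column and the columns from $G_0$ are independent, so the determinant is a nonzero polynomial in the vertex values of $G$. Choose these values generically. Then $\beta_i$ is injective on each simplex and maps distinct top-dimensional simplices into distinct hyperplanes.

Consequently, every $\beta_i$ is finite-to-one. Moreover, the *simple* points, meaning those $a$ with $\beta_i^{-1}(\beta_i(a))=\{a\}$ for all $i$, are dense in $D$.

Fix a smooth $b\ge0$ with integral one that is positive exactly on $(1/4,3/4)$. For $s\in[i-1,i]$, put
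$$\gamma_a(s)=G_{i-1}(a)+\big(G_i(a)-G_{i-1}(a)\big)\int_0^{s-i+1}b.$$
Fix $M>2\max_D|G-G_0|$. An *$\varepsilon$-path* is a path $\xi:[0,d]\to\mathbb R^d$ with Lipschitz constant at most $M\max b$, along which only $\xi_i$ varies on $[i-1,i]$, and which satisfies $\operatorname{dist}(\xi(s),\gamma_D(s))\le\varepsilon$. Here $\gamma_D(s)=\{\gamma_a(s):a\in D\}$.

**Lemma 8.** *For small $\varepsilon>0$, every continuous family $(\xi^a)_{a\in D}$ of $\varepsilon$-paths with $\xi^a(0)=G_0(a)$ satisfies $|\xi^a(d)-G(a)|<\delta/2$ for all $a$.*

*Proof.* On $[i-1,i]$, a $0$-path stays on the finitely many curves $\gamma_a$ with a given value of $\beta_i(a)$. Any two of these curves agree on an interval, at one point, or nowhere. So only finitely many $0$-paths start at a given point. If $a$ is simple, the only one starting at $G_0(a)$ is $\gamma_a$.

Suppose the lemma fails for $\varepsilon_r\to0$, with errors at least $\delta/2$ at points $a_r\to a^*$. Choose $\rho\in(0,\delta/2)$ such that no $0$-path from $G_0(a^*)$ ends at distance $\rho$ from $G(a^*)$.

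By the Arzelà–Ascoli theorem, the error tends to zero at each simple point. A diagonal choice gives simple points $a_r'\to a^*$ at which the error tends to zero. For large $r$, the error equals $\rho$ somewhere on the segment from $a_r'$ to $a_r$. A subsequence of the corresponding paths converges to a $0$-path from $G_0(a^*)$ ending at distance $\rho$ from $G(a^*)$, a contradiction. ∎

### C.4 The Plant

Fix $\varepsilon$ as in Lemma 8. The state is $(\xi,\tau)\in\mathbb R^{d+1}=\mathbb R^{\ell+4}$, and we write $s=d+2-\tau$. Let $\alpha\ge0$ be smooth and vanish exactly on the closed set
$$\{0\le s\le d,\ \operatorname{dist}(\xi,\gamma_D(s))\ge\varepsilon\}.$$
Let $\Pi$ be the orthogonal projection onto the range of $G_0$. Let $\omega_+\ge0$ be smooth and supported in $(d+2,d+3)$, with integral $\log H$ for a large constant $H$. Let $\omega_-\ge0$ be smooth, equal to one for $\tau\le1$ and zero for $\tau\ge2$. With $\mathbf e_i$ the standard basis vectors, define
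$$\dot\tau=-\alpha\tau,\qquad
\dot\xi=\alpha\Big[\tau\omega_+(\tau)\Pi\xi+\tau M\sin u\sum_{i=1}^db(s-i+1)\mathbf e_i-\omega_-(\tau)\xi\Big], \tag{13}$$
$$K=\big\{H^{-1}(G_0(a)+v):\ a\in D,\ \Pi v=0,\ |v|\le1\big\}\times[-1,d+3].$$
The linearization is Hurwitz, and $K$ is a compact convex neighborhood of the origin.

*The plant can be stabilized on $K$.* Use $w\in\mathbb R^{\ell+1}$ with $\dot w=-\omega_-(\tau)w$, initialized by
$$w(0)=\exp\Big(\int_{d+2}^{\tau(0)}\omega_+\Big)\,G_0^{-1}\Pi\xi(0)\in D.$$
On the support of the $i$th bump in (13), choose $u$ so that $M\sin u$ equals the $i$th coordinate of $G(w)-G_0(w)$. This extends to a Lipschitz function of $(w,\tau)$ that vanishes near $\tau=0$.

While $0\le s\le d$, the difference $\xi-\gamma_w(s)$ is constant. Its size is $O(1/H)$. For solutions starting inside this range, that bound follows from $\gamma_0\equiv0$. For large $H$, the solutions therefore stay away from $\{\alpha=0\}$ and converge to the origin.

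*Every stabilizer is large.* Suppose that a compensator of order $q$ stabilizes on $K$. For $a\in D$, start at $\xi=H^{-1}G_0(a)$, $\tau=d+3$, $w=0$. Points with $\alpha=0$ are equilibria of the plant for every input, so the solution never meets them. Thus $\tau$ decreases strictly and crosses each level in $(0,d+3]$ transversally.

At $s=0$ we have $\xi=G_0(a)$. Parametrized by $s$, the solutions form a continuous family of $\varepsilon$-paths. Let $E(a)\in\mathbb R^{d+q}$ be the value of $(\xi,w)$ at $s=d$. The map $E$ is continuous, and it is injective by backward uniqueness.

By Lemma 8, the first $\ell+1$ coordinates of $E$ are within $\delta$ of $F$ on $\partial D$. There are $q+2$ other coordinates. Lemma 7 forces $q+2\ge\ell-3$, that is, $q\ge2^j-5$.

For $n>\ell+4$, append decoupled states obeying $\dot x_i=-x_i$, and replace $K$ by its product with a cube. Solutions starting with these states at zero keep them at zero, so the same bound holds. ∎

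## References

1. Zhang C, Gao Q, Deng Y, Qiu J. An integral sliding-mode parallel control approach for general nonlinear systems via piecewise affine linear models. arXiv:2101.05039.
2. Gao Q, Liu L, Feng G, Wang Y, Qiu J. Universal fuzzy integral sliding-mode controllers based on T-S fuzzy models. *IEEE Trans Fuzzy Syst* 2014; 22: 350–362.
3. Utkin V, Shi J. Integral sliding mode in systems operating under uncertainty conditions. *Proc 35th IEEE CDC* 1996: 4591–4596.
4. Brockett RW. Asymptotic stability and feedback stabilization. In: *Differential Geometric Control Theory*. Birkhäuser; 1983: 181–191.
5. Coron JM. A necessary condition for feedback stabilization. *Systems Control Lett* 1990; 14: 227–232.
6. Coron JM, Praly L. Adding an integrator for the stabilization problem. *Systems Control Lett* 1991; 17: 89–104.
7. Sontag ED, Sussmann HJ. Remarks on continuous feedback. *Proc 19th IEEE CDC* 1980: 916–921.
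8. Coron JM. Global asymptotic stabilization for controllable systems without drift. *Math Control Signals Systems* 1992; 5: 295–312.
9. Coron JM, Rosier L. A relation between continuous time-varying and discontinuous feedback stabilization. *J Math Systems Estim Control* 1994; 4: 67–84.
10. Coron JM. On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law. *SIAM J Control Optim* 1995; 33: 804–833.
11. Clarke FH, Ledyaev YS, Sontag ED, Subbotin AI. Asymptotic controllability implies feedback stabilization. *IEEE Trans Automat Control* 1997; 42: 1394–1407.
12. Belabbas MA, Ko J. Dynamic global feedback stabilization: why do the twist? arXiv:2404.18380.
13. Christopherson B, Jafari F. A refinement in Čech cohomology of Coron's necessary condition. arXiv:2602.17845.
14. Stallings J. The piecewise-linear structure of Euclidean space. *Proc Cambridge Philos Soc* 1962; 58: 481–488.
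15. Bing RH. Radial engulfing. In: *Conference on the Topology of Manifolds*. Prindle, Weber & Schmidt; 1968: 1–18.
16. Rourke C, Sanderson B. The compression theorem I. *Geom Topol* 2001; 5: 399–429.
17. Koschorke U, Sanderson B. Self-intersections and higher Hopf invariants. *Topology* 1978; 17: 283–290.
18. Melikhov SA. Sphere eversions and realization of mappings. *Proc Steklov Inst Math* 2004; 247: 143–163.
19. Krasnosel'skiĭ MA, Zabreĭko PP. *Geometrical Methods of Nonlinear Analysis*. Springer; 1984.
20. Mahowald M. A new infinite family in ${}_2\pi_*^s$. *Topology* 1977; 16: 249–256.
21. Ravenel DC. *Complex Cobordism and Stable Homotopy Groups of Spheres*. 2nd ed. AMS Chelsea; 2004.
22. Kervaire MA, Milnor JW. Groups of homotopy spheres: I. *Ann of Math* 1963; 77: 504–537.
23. Smale S. Generalized Poincaré's conjecture in dimensions greater than four. *Ann of Math* 1961; 74: 391–406.
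24. Hirsch MW. Immersions of manifolds. *Trans Amer Math Soc* 1959; 93: 242–276.
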